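# Sharp regularization thresholds for minimum norm solutions of systems of variational inequalities with vanishing steps

Claude

*Autonomous unpublished manuscript*

## Abstract

When both parameters of the Ceng–Wang–Yao system equal $\varepsilon\to0$, the system becomes a splitting of the variational inequality for the sum of its two inverse strongly monotone mappings. We determine how large the regularization parameter $t$ in the implicit method of Liu, Yao, Liou and Zhu must be for the method to find the minimum norm solution of this limit problem, assumed solvable. Besides $t=o(\varepsilon)$, the exact condition for convergence on all such data is $\varepsilon^2=o(t)$ if an arbitrary nonexpansive fixed point constraint is allowed. Without that constraint, it is $\varepsilon^2=O(t)$ for the class of all closed convex sets, $\varepsilon^{7/3}=o(t)$ for each semidefinite cone of order at least three, and $\varepsilon^3=o(t)$ for the class of polyhedra. The same conditions suffice for the explicit method with nonincreasing steps and the usual control conditions. For nondegenerate unconstrained $C^2$ convex problems in $\mathbb R^d$ with bounded solution set, we also identify which solutions are selected when $t$ is too small.

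*Keywords:* Variational inequality, inverse strongly monotone mapping, minimum norm, incremental method, semidefinite cone.

*2020 MSC:* 47H05, 47H09, 47J25, 65K15.

## 1. Introduction

A monotone variational inequality may have many solutions, and regularization is the usual way to select the one of least norm. If the mapping is a sum, one often treats the summands one at a time with a small step. This paper studies the interaction of these two devices.

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $P=Proj_C$ is the metric projection.

**Definition 1.1.** A mapping $F:C\to H$ is *$\zeta$-inverse strongly monotone*, where $\zeta>0$, if
$$\langle Fx-Fy,x-y\rangle\ge\zeta\|Fx-Fy\|^2,\qquad x,y\in C.$$
A mapping is *nonexpansive* if it is $1$-Lipschitz, and a *$\kappa$-contraction* if it is $\kappa$-Lipschitz with $\kappa<1$.

**Definition 1.2.** For $p\in C$, let $T_p$ be the closure of $\mathbb R_+(C-p)$. Its polar $T_p^\circ$ is the normal cone at $p$. For $0<\alpha\le1$, we call $C$ *$\alpha$-regular* if every $T_p$ is an intersection of finitely many closed half-spaces and
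$$d(p+\varepsilon u,C)=O(\varepsilon^{1+\alpha})\quad(\varepsilon\to0^+)\qquad\text{for all }p\in C,\ u\in T_p .$$

Polyhedra, including $H$, are $1$-regular. A set defined by finitely many convex inequalities with locally $\alpha$-Hölder gradients and a Slater point is $\alpha$-regular. Indeed, $p+\varepsilon u$ violates the inequalities by $O(\varepsilon^{1+\alpha})$, and a move of that order towards the Slater point restores them. We write $\mathbb S^d_+$ for the cone of positive semidefinite matrices in the space of real symmetric $d\times d$ matrices with the trace inner product.

Let $VI(F,C)$ be the set of $p\in C$ with $\langle Fp,x-p\rangle\ge0$ for all $x\in C$. For two inverse strongly monotone mappings $F,G$, Ceng, Wang and Yao [7] studied the system
$$\begin{cases}\langle\eta Fy^*+x^*-y^*,x-x^*\rangle\ge0,\\ \langle\xi Gx^*+y^*-x^*,x-y^*\rangle\ge0,\end{cases}\qquad x\in C.\tag{SVI}$$
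Its solutions $x^*$ are the fixed points of $U=P(I-\eta F)P(I-\xi G)$. Given a nonexpansive $N:C\to C$ and a contraction $R:C\to H$, Liu, Yao, Liou and Zhu [12] considered the net
$$x^t=NP[tRx^t+(1-t)Ux^t]\tag{1.1}$$
and an explicit counterpart. For $R=0$ and fixed small $\eta,\xi$, both converge to the minimum norm point of $Fix(N)\cap Fix(U)$ when this set is nonempty.

That point depends on $\eta$ and $\xi$. Let $\eta=\xi=\varepsilon\to0$; any other fixed ratio can be absorbed into $F$ and $G$. The limit problem is then $VI(F+G,C)$. *Does the method still find the minimum norm solution?*

For Kaczmarz's method, started at the origin, the cycles tend to the minimum norm least squares solution as the relaxation vanishes (Censor, Eggermont and Gordon [8]). Baillon, Combettes and Cominetti [4] proved convergence of cycles for nonexpansive mappings under additional hypotheses. Cominetti, Roshchina and Williamson [9] showed that cycles of three under-relaxed projections may oscillate.

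Regularization restores convergence. In (1.1) the Tikhonov parameter is $t/\varepsilon$. The regularized incremental methods of [2, 10, 11], which allow more general mappings, take the step to be of smaller order than the Tikhonov parameter. In our notation this is $\varepsilon^2=o(t)$. For unconstrained smooth convex minimization, the estimates of Mishchenko, Khaled and Richtárik [13] lead to the weaker sufficient condition $\varepsilon^3=o(t)$.

Our purpose is to find the exact condition when a projection follows every step, as it does in (SVI). The answer depends on the geometry of $C$. Theorem 3.1 gives necessary and sufficient conditions for five classes of data, for any number $m\ge2$ of mappings. Every exponent in $[2,3]$ occurs, and the semidefinite cone has exponent $7/3$. Theorem 3.2 treats the explicit method. Theorem 3.3 shows, for nondegenerate smooth unconstrained problems, that below the threshold the solution is selected by the Hessians. In particular, the minimum norm solutions of (SVI) can converge to the solution of *largest* norm.

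## 2. Preliminaries

We first recall three known results.

**Lemma 2.1** (see [5]).

(i) *For $x\in H$ and $y\in C$, $\langle Px-x,Px-y\rangle\le0$.*

(ii) *If $F$ is $\zeta$-inverse strongly monotone and $0<\varepsilon\le2\zeta$, then $P(I-\varepsilon F)$ is nonexpansive, and its fixed point set is $VI(F,C)$.*

(iii) *If $N:C\to C$ is nonexpansive, then $Fix(N)$ is closed and convex. If $x^k\rightharpoonup q$ and $x^k-Nx^k\to0$, then $q\in Fix(N)$.*

**Lemma 2.2** ([15]). *Let $L$ be a bounded coercive linear operator on a Hilbert space, and let $Q$ be a nonempty closed convex subset. Then some $w\in Q$ satisfies $\langle Lw,w'-w\rangle\ge0$ for all $w'\in Q$.*

**Lemma 2.3** ([16]). *Let $s_n\ge0$ and $s_{n+1}\le(1-\gamma_n)s_n+\gamma_n\sigma_n+\beta_n$, where $\gamma_n\in[0,1]$, $\sum\gamma_n=\infty$, $\limsup\sigma_n\le0$, $\beta_n\geq 0$ and $\sum\beta_n<\infty$. Then $s_n\to0$.*

Following the idea of [13], we compare the iterates with a small cycle near a solution. With constraints, an exact comparison cycle need not exist, so we measure the defect of an approximate one.

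Let $p\in C$ and $f_1,\dots,f_m\in H$ satisfy $-\sum f_i\in T_p^\circ$. Call $\nu_1,\dots,\nu_m$ *balancing normals* if
$$\nu_i\in T_p^\circ,\qquad\sum_{i=1}^m(f_i+\nu_i)=0.$$
For example, one may take $\nu_i=-\frac1m\sum_j f_j$. For $a=(a_1,\dots,a_m)\in C^m$, put $a_0=a_m$ and
$$D_\varepsilon(a)=\sum_{i=1}^m\Big(\langle\nu_i,p-a_i\rangle+\frac{\|a_i-a_{i-1}+\varepsilon(f_i+\nu_i)\|^2}{\varepsilon}+\|a_i-p\|^2\Big).\tag{2.1}$$
All terms are nonnegative. The dual problem in the next proof is modelled on the construction of difference vectors by Alwadani, Bauschke, Revalski and Wang [1].

**Lemma 2.4.** *There are balancing normals and points $a(\varepsilon)\in C^m$, $0<\varepsilon\le1$, such that $a_0(\cdot)$ has bounded variation and $D(\varepsilon):=D_\varepsilon(a(\varepsilon))$ satisfies, as $\varepsilon\to0$:*

(i) *$D(\varepsilon)=o(\varepsilon)$ for every $C$;*

(ii) *$D(\varepsilon)=O(\varepsilon^{1+\alpha})$ if $C$ is $\alpha$-regular;*

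(iii) *$D(\varepsilon)=O(\varepsilon^{4/3})$ if $C=\mathbb S^d_+$.*

*Proof.* First, we choose the normals. Write $T=T_p$, $Z=\{w\in H^m:\sum w_i=0\}$ and $(\partial u)_i=u_i-u_{i-1}$, where $u_0=u_m$. The restriction of $\partial$ to $Z$ has a bounded inverse $L:Z\to Z$. Since $\langle u,\partial u\rangle=\frac12\|\partial u\|^2$, the operator $L$ is coercive. Apply Lemma 2.2 to $Z\cap(f+(T^\circ)^m)$. We obtain balancing normals $\nu$ such that $b=-L(f+\nu)$ satisfies
$$\partial b+f+\nu=0,\qquad\langle b,\nu'-\nu\rangle\le0\quad\text{for all balancing normals }\nu'.\tag{2.2}$$

Consider the convex cone
$$\mathcal K=\{(u+(c,\dots,c),\tau):u\in T^m,\ c\in H,\ \tau\ge-\langle\nu,u\rangle\}\subset H^m\times\mathbb R.$$
We claim that $(b,0)\in\overline{\mathcal K}$. Otherwise, some functional $(y,-\beta)$ is nonpositive on $\mathcal K$, while $\langle y,b\rangle>0$. Varying $\tau$, $c$ and $u$ gives $\beta\ge0$, $y\in Z$ and $y+\beta\nu\in(T^\circ)^m$. Hence
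$$\nu'=\nu+\frac y{1+\beta}=\frac{\nu+(y+\beta\nu)}{1+\beta}$$
are balancing normals, contrary to (2.2). Thus there are $u^k\in T^m$ and $c^k\in H$ with
$$u_i^k+c^k\to b_i,\qquad\langle\nu_i,u_i^k\rangle\to0\qquad(1\le i\le m).\tag{2.3}$$

Next, we construct points with the required defects.

(i) By density, we may take $u_i^k\in\mathbb R_+(C-p)$. For fixed $k$ and small $\varepsilon$, the points $a_i=p+\varepsilon u_i^k$ belong to $C$, and
$$D_\varepsilon(a)/\varepsilon=-\langle\nu,u^k\rangle+\|\partial u^k-\partial b\|^2+\varepsilon\|u^k\|^2 .$$
Letting $\varepsilon\to0$ and then $k\to\infty$ gives $\inf_aD_\varepsilon(a)=o(\varepsilon)$.

(ii) The subspace $W=T\cap(-T)$ is closed and has finite codimension. The cone $\mathcal K$ contains $W^m\times\{0\}$ and is finitely generated modulo this subspace, so it is closed. Therefore some $u\in T^m$ satisfies $\partial u=\partial b$ and $\langle\nu_i,u_i\rangle=0$ for all $i$. Take
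$$a_i=P(p+\varepsilon u_i)=p+\varepsilon u_i+O(\varepsilon^{1+\alpha}).$$
The three terms in (2.1) are $O(\varepsilon^{1+\alpha})$, $O(\varepsilon^{1+2\alpha})$ and $O(\varepsilon^2)$.

(iii) Here $\nu_i\preceq0$ and $\nu_ip=0$. Let $\Pi$ be the orthogonal projector onto the range $E$ of $\sum\nu_i$. Then $\nu_i=\Pi\nu_i\Pi$, $p\Pi=0$ and $\Pi u_i^k\Pi\succeq0$.

By (2.3), the differences $u_i^k-u_1^k$ are bounded, and hence so is $\langle-\sum_i\nu_i,u_1^k\rangle$. Since $-\sum\nu_i$ is positive definite on $E$, the matrices $\Pi u_1^k\Pi$ are bounded. Along a subsequence, $\Pi c^k\Pi$ therefore tends to a matrix $c$. The matrices $u_i=b_i-c$ satisfy
$$\partial u=\partial b,\qquad\Pi u_i\Pi\succeq0,\qquad\langle\nu_i,u_i\rangle=0 .$$
With $B=\max_i\|u_i\|$, put
$$a_i=p+\varepsilon u_i+\varepsilon^{2/3}(I-\Pi)+2B^2\varepsilon^{4/3}\Pi .$$
If $\varepsilon^{1/3}B\le\frac12$ and $y=y'+y''$ with $y'\in E^\perp$, $y''\in E$, then
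$$\langle a_iy,y\rangle\ge\tfrac12\varepsilon^{2/3}\|y'\|^2-2\varepsilon B\|y'\|\|y''\|+2B^2\varepsilon^{4/3}\|y''\|^2\ge0 .$$
Thus $a_i\in C$. The middle term of (2.1) vanishes, and the other two are $O(\varepsilon^{4/3})$.

Finally, we arrange bounded variation. Choose points $a^{(j)}$ with the stated defect at $\varepsilon=2^{-j}$, and set
$$a_i(\varepsilon)=p+2^j\varepsilon\,(a_i^{(j)}-p),\qquad2^{-j-1}<\varepsilon\le2^{-j}.$$
These points lie in $C$, and (2.1) gives $D(\varepsilon)\le D_{2^{-j}}(a^{(j)})$. So the estimates persist. Since $\|a_0^{(j)}-p\|=O(2^{-j/2})$, the variation of $a_0(\cdot)$ is finite. $\square$

Let $F_1,\dots,F_m:C\to H$ be $\zeta$-inverse strongly monotone. For $x\in C$, define
$$x_0=x,\qquad x_i=P(x_{i-1}-\varepsilon F_ix_{i-1}),\qquad U_\varepsilon x=x_m.\tag{2.4}$$
The system (SVI) is the case $m=2$, $F_1=G$, $F_2=F$. Put $S=VI(F_1+\dots+F_m,C)$. This set is closed and convex, because the sum is inverse strongly monotone.

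**Lemma 2.5.** *Let $p\in S$ and $f_i=F_ip$, and let $\nu_i$ be balancing normals. Put $K=\max\{2m^2,2/\zeta\}$. For $x\in C$, $a\in C^m$ and $0<\varepsilon\le\zeta/4$,*
$$\|U_\varepsilon x-a_0\|^2\le\|x-a_0\|^2-\varepsilon\Delta_\varepsilon(x)+K\varepsilon D_\varepsilon(a),$$
*where*
$$\Delta_\varepsilon(x)=\sum_{i=1}^m\big(\zeta\|F_ix_{i-1}-f_i\|^2+2\langle\nu_i,p-x_i\rangle\big)$$
*is a sum of nonnegative terms.*

*Proof.* Put
$$e_i=x_i-a_i,\quad d_i=e_i-e_{i-1},\quad h_i=F_ix_{i-1}-f_i,\quad r_i=a_i-a_{i-1}+\varepsilon(f_i+\nu_i).$$
Lemma 2.1(i) gives $\langle d_i+r_i-\varepsilon\nu_i+\varepsilon h_i,e_i\rangle\le0$, that is,
$$\|e_i\|^2-\|e_{i-1}\|^2+\|d_i\|^2+2\langle r_i,e_i\rangle+2\varepsilon\langle h_i,e_i\rangle+2\varepsilon\langle\nu_i,p-x_i\rangle\le2\varepsilon\langle\nu_i,p-a_i\rangle.\tag{2.5}$$
Since $e_i=(x_{i-1}-p)+d_i+(p-a_{i-1})$, inverse strong monotonicity and Young's inequality yield
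$$2\varepsilon\langle h_i,e_i\rangle\ge\varepsilon\zeta\|h_i\|^2-\tfrac12\|d_i\|^2-\frac{2\varepsilon}\zeta\|a_{i-1}-p\|^2 .$$
Since $\sum r_i=0$, we also have
$$2\sum_i\langle r_i,e_i\rangle=2\sum_j\Big\langle\sum_{i\ge j}r_i,d_j\Big\rangle\ge-\tfrac12\sum_j\|d_j\|^2-2m^2\sum_i\|r_i\|^2 .$$
Sum (2.5) over $i$ and insert these two estimates. $\square$

## 3. Main results

Fix $m\ge2$. The *data* consist of $H$, $C$, inverse strongly monotone mappings $F_1,\dots,F_m:C\to H$, a nonexpansive $N:C\to C$ and a $\kappa$-contraction $R:C\to H$, subject to
$$\Gamma:=Fix(N)\cap S\ne\emptyset .$$
Let $\zeta$ be a common constant for the $F_i$, and let $x^*$ be the unique fixed point of $Proj_\Gamma R$. Thus
$$\langle Rx^*-x^*,q-x^*\rangle\le0,\qquad q\in\Gamma.\tag{3.1}$$
If $R=0$, then $x^*$ is the minimum norm point of $\Gamma$. We do not assume that $U_\varepsilon$ has a fixed point.

For $0<t<1$ and $0<\varepsilon\le2\zeta$, the mapping
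$$T^{\varepsilon,t}x=NP[tRx+(1-t)U_\varepsilon x]$$
is a $(1-(1-\kappa)t)$-contraction of $C$. Denote its fixed point by $x^{\varepsilon,t}$.

**Theorem 3.1.** *Let $\varepsilon_k\to0^+$ and $t_k\in(0,1)$. For each class in the table, $x^{\varepsilon_k,t_k}\to x^*$ in norm for all data in the class if and only if $t_k=o(\varepsilon_k)$ and the corresponding condition holds.*

| | Class of data | Condition |
|---|---|---|
| (a) | $C$ and $N$ arbitrary | $\varepsilon_k^2=o(t_k)$ |
| (b) | $N=I$, $C$ arbitrary | $\varepsilon_k^2=O(t_k)$ |
| (c) | $N=I$, $C=\mathbb S^d_+$, with $d\ge3$ fixed | $\varepsilon_k^{7/3}=o(t_k)$ |
| (d) | $N=I$, $C$ any $\alpha$-regular set, with $\alpha\in(0,1]$ fixed | $\varepsilon_k^{2+\alpha}=o(t_k)$ |
| (e) | $N=I$, $C$ any polyhedron | $\varepsilon_k^3=o(t_k)$ |

*The conditions remain necessary if $R=0$, $H$ is finite dimensional and the $F_i$ are gradients of convex functions.*

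*Proof.* **Sufficiency.** Put $p=x^*$ and $f_i=F_ip$. In case (a), take any balancing normals and $a_i(\varepsilon)=p$, so that $D(\varepsilon)=O(\varepsilon)$. In the other cases, use Lemma 2.4. We omit the index $k$ when possible and write $a=a_0(\varepsilon)$. In every case,
$$Na=a,\qquad a\to p,\qquad\varepsilon D(\varepsilon)=o(t).$$

First, we estimate one application of $T^{\varepsilon,t}$, for large $k$. Let $x\in C$, $v=tRx+(1-t)U_\varepsilon x$ and $\theta=1-\kappa^2$. The inequality $\|y+z\|^2\le\|y\|^2+2\langle z,y+z\rangle$, convexity and Lemma 2.5 give
$$\begin{aligned}\|T^{\varepsilon,t}x-a\|^2&\le\|v-a\|^2\\&\le(1-t)\|U_\varepsilon x-a\|^2+t\kappa^2\|x-a\|^2+2t\langle Ra-a,v-a\rangle\\&\le(1-\theta t)\|x-a\|^2-(1-t)\varepsilon\Delta_\varepsilon(x)+K\varepsilon D(\varepsilon)+2t\langle Ra-a,v-a\rangle .\end{aligned}\tag{3.2}$$
Also $\|v-a\|\le\|x-a\|+t\|Ra-a\|+\sqrt{K\varepsilon D(\varepsilon)}$. Hence, as long as $\varepsilon D(\varepsilon)=O(t)$, there is a constant $M$, independent of $x$ and $k$, such that
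$$\|T^{\varepsilon,t}x-a\|^2\le(1-\theta t/2)\|x-a\|^2+(\theta t/2)M^2.\tag{3.3}$$

Next, we show that for any bounded sequence $\{x^k\}\subset C$, with corresponding points $v^k$ and $a^k$,
$$\Delta_{\varepsilon_k}(x^k)\to0,\quad x^k-T^{\varepsilon_k,t_k}x^k\to0\quad\Longrightarrow\quad\limsup_k\langle Ra^k-a^k,v^k-a^k\rangle\le0.\tag{3.4}$$
The $F_i$ are Lipschitz, so $x_i^k-x^k\to0$ and $v^k-x^k\to0$. Consequently $T^{\varepsilon_k,t_k}x^k-Nx^k\to0$.

Let $q$ be a weak cluster point of $\{x^k\}$. By Lemma 2.1(iii), $q\in Fix(N)$. Since $\Delta_{\varepsilon_k}(x^k)\to0$, we have $F_ix^k\to f_i$ and $\langle\nu_i,p-q\rangle=0$. Along a subsequence converging weakly to $q$,
$$\zeta\|F_ix^k-F_iq\|^2\le\langle F_ix^k-F_iq,x^k-q\rangle\to0,$$
so $F_iq=f_i$. For $y\in C$, it follows that
$$\Big\langle\sum_iF_iq,y-q\Big\rangle=-\sum_i\langle\nu_i,y-p\rangle\ge0 .$$
Thus $q\in\Gamma$, and (3.1) proves (3.4).

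Now take $x^k=x^{\varepsilon_k,t_k}$. This sequence is bounded by (3.3), and (3.2) becomes
$$\theta\|x^k-a^k\|^2+(1-t_k)\frac{\varepsilon_k}{t_k}\Delta_{\varepsilon_k}(x^k)\le2\langle Ra^k-a^k,v^k-a^k\rangle+o(1).$$
The right side is bounded and $\varepsilon_k/t_k\to\infty$, so $\Delta_{\varepsilon_k}(x^k)\to0$. By (3.4), $x^k\to p$.

**Necessity.** In all the examples, $R=0$, $0\in C$ and $F_i=0$ for $i>2$. We write $x_0=x^{\varepsilon,t}$ and use (2.4). If $N=I$, then $x_0=(1-t)x_2$.

Each class contains a set $C$ with $0\in C$ and a point $q\in C\setminus\{0\}$. For $N=I$, $F_1x=x-q$ and $F_2=0$, we have $x^*=q$ and
$$x_0=\frac{(1-t)\varepsilon}{t+(1-t)\varepsilon}\,q .$$
So $t=o(\varepsilon)$ is necessary, and we assume it from now on. In the remaining examples $0\in\Gamma$, so that $x^*=0$. We suppose that $x_0\to0$, which implies $x_1,x_2\to0$, and derive the condition in the table.

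*Case (a).* Let $C=[0,1]^2$, $F_1\equiv(0,1)$, $F_2\equiv(0,-1)$ and
$$N(s,h)=\big(s+h^2(1-s)/4,\ 0\big).$$
This mapping sends $C$ into $C$. It is nonexpansive because $(1-h^2/4)^2+h^2(1-s)^2/4\le1$ on $C$. We have $x_0=x_1=(s,0)$ and $x_2=(s,\varepsilon)$, where
$$4ts=(1-t)^2\varepsilon^2\big(1-(1-t)s\big).$$
Since $s\to0$, we get $\varepsilon^2=o(t)$.

*Cases (b) and (d).* Let $\psi:\mathbb R\to\mathbb R_+$ be even, convex and $C^1$, with $\psi(0)=0$. The function $\chi(v)=v\psi'(v)-\psi(v)$ is even, nonnegative and nondecreasing on $\mathbb R_+$. Take
$$C=\Big\{(s,h,z):s\ge-\tfrac12,\ z\ge(1+s)\psi\Big(\frac h{1+s}\Big)\Big\},\qquad F_1\equiv(0,-1,1),\quad F_2\equiv(0,1,1).$$
The set $C$ is convex because the perspective of a convex function is convex.

Write $x_i=(s_i,h_i,z_i)$ and $v_i=h_i/(1+s_i)$. For large $k$, the constraint $s\ge-\frac12$ is inactive, so
$$x_i=x_{i-1}-\varepsilon F_i+\varepsilon\beta_i\big(\chi(v_i),-\psi'(v_i),1\big),\qquad i=1,2,\tag{3.5}$$
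where $\beta_i\ge0$, and $z_i=(1+s_i)\psi(v_i)$ if $\beta_i>0$. Adding these equations, with $\lambda=t/\varepsilon$, we obtain
$$\lambda s_2=\sum_i\beta_i\chi(v_i),\qquad\lambda h_2=-\sum_i\beta_i\psi'(v_i),\qquad\lambda z_2=\beta_1+\beta_2-2.\tag{3.6}$$
The third equation shows that the $\beta_i$ are bounded, and then (3.5) gives $h_1-h_2=\varepsilon(1+o(1))$. The second equation forces $h_1h_2\le0$. Hence
$$|h_1|+|h_2|=\varepsilon(1+o(1)).$$
One multiplier $\beta_j$ is at least $1$, and for this index $z_j=(1+s_j)\psi(v_j)=o(\varepsilon)$. For the other index $i$, we have $z_{i-1}\le z_j$ and $0\le z_i=z_{i-1}-\varepsilon+\varepsilon\beta_i$. Thus both multipliers are eventually at least $\frac12$. Since $\max\{|v_1|,|v_2|\}\ge\varepsilon/3$ eventually, the first equation of (3.6) yields
$$\chi(\varepsilon/3)\le2\lambda s_2=o(t/\varepsilon).\tag{3.7}$$

For (d), choose $\psi(v)=|v|^{1+\alpha}$. Then $C$ is $\alpha$-regular and $\chi(v)=\alpha|v|^{1+\alpha}$. So (3.7) gives $\varepsilon^{2+\alpha}=o(t)$.

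For (b), suppose that $\varepsilon_k^2=O(t_k)$ fails. Pass to a subsequence with $\sum t_k/\varepsilon_k^2<\infty$, and choose
$$\psi(v)=\sum_k\frac{t_k}{\varepsilon_k^2}\Big(\sqrt{v^2+\varepsilon_k^2}-\varepsilon_k\Big).$$
The differentiated series converges uniformly, so $\psi$ is $C^1$. Every summand contributes nonnegatively to $\chi$, and the $k$th gives $\chi(\varepsilon_k/3)\ge(1-3/\sqrt{10})\,t_k/\varepsilon_k$. This contradicts (3.7).

*Cases (c) and (e).* Let $Q$ be a closed convex cone, and let $f_1,f_2$ satisfy $\langle f_1+f_2,Y\rangle\ge0$ for $Y\in Q$. On $C=\mathbb R_+\times Q$, with $e=(1,0)$, define
$$F_ix=(0,f_i)+Proj_{\mathbb B}(x+e)-e,\qquad i=1,2,\tag{3.8}$$
where $\mathbb B$ is the closed unit ball. These mappings are $1$-inverse strongly monotone gradients of convex functions. For $x=(s,Y)\in C$ and $\rho=\|x+e\|\ge1$,
$$F_ix=\Big(-\frac{\|Y\|^2}{\rho(\rho+1+s)},\ f_i+\frac Y\rho\Big).$$
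Write $x_i=(s_i,Y_i)$ and $\rho_i=\|x_i+e\|$. Neither step decreases the first coordinate, so the projection does not affect it. Thus
$$ts_2=s_2-s_0=\big(\tfrac12+o(1)\big)\varepsilon\big(\|Y_0\|^2+\|Y_1\|^2\big).$$
With $r=\|Y_0\|+\|Y_1\|$, this implies
$$\varepsilon r^2=o(t).\tag{3.9}$$

For (e), take $Q=\mathbb R$, $f_1=1$ and $f_2=-1$. Then $r\ge|Y_1-Y_0|=\varepsilon(1+o(1))$, and (3.9) gives $\varepsilon^3=o(t)$.

For (c), take
$$Q=\mathbb S^2_+,\qquad f_1=\begin{pmatrix}0&-1\\-1&1\end{pmatrix},\qquad f_2=\begin{pmatrix}0&1\\1&1\end{pmatrix},$$
and identify $(s,Y)$ with $\operatorname{diag}(Y,s,0,\dots,0)$. Formula (3.8) defines $F_i$ on all of $\mathbb S^d_+$, and $0\in S$. The contraction $T^{\varepsilon,t}$ preserves these block diagonal matrices. Its fixed point is therefore the one for $\mathbb R_+\times Q$, and (3.9) applies.

The projection conditions say that the matrices
$$A_i=\frac{Y_i-Y_{i-1}}\varepsilon+f_i+\frac{Y_{i-1}}{\rho_{i-1}},\qquad i=1,2,\tag{3.10}$$
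satisfy $A_i\succeq0$ and $A_iY_i=0$. Since $Y_0=(1-t)Y_2$, we have $A_1+A_2=\operatorname{diag}(0,2)+O(r)$. Positive semidefiniteness now gives
$$(A_i)_{11}=O(r),\qquad(A_i)_{22}=O(1),\qquad(A_i)_{12}=O(\sqrt r).\tag{3.11}$$

Suppose that $r=o(\varepsilon^{2/3})$ along a subsequence. The second row of $A_iY_i=0$ reads
$$(A_i)_{22}(Y_i)_{12}=-(A_i)_{12}(Y_i)_{11},\qquad(A_i)_{22}(Y_i)_{22}=-(A_i)_{12}(Y_i)_{12}.$$
Whenever $(A_i)_{22}\ge\frac12$, both $(Y_i)_{12}$ and $(Y_i)_{22}$ are therefore $O(r^{3/2})=o(\varepsilon)$. This applies to at least one index $j$, because $(A_1+A_2)_{22}\to2$. For the other index $i$, the matrix $Y_{i-1}$ is $Y_j$ or $(1-t)Y_j$. Hence (3.10) gives
$$(A_i)_{22}\ge1-(Y_j)_{22}/\varepsilon=1-o(1).$$
So $(Y_1)_{12}$ and $(Y_2)_{12}$ are both $o(\varepsilon)$. By (3.10), $(A_2)_{12}\to1$, contrary to (3.11).

Thus $\liminf r/\varepsilon^{2/3}>0$, and (3.9) gives $\varepsilon^{7/3}=o(t)$. $\square$

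We turn to the explicit method of [12], with steps that now tend to zero.

**Theorem 3.2.** *For data in one of the classes* (a)–(e) *and $x^0\in C$, let*
$$x^{n+1}=\delta_nx^n+(1-\delta_n)NP[t_nRx^n+(1-t_n)U_{\varepsilon_n}x^n],\qquad n\ge0,\tag{3.12}$$
*where $\varepsilon_n>0$, $t_n\in(0,1)$ and $\delta_n\in[0,1]$ satisfy:*

(i) *$\{\varepsilon_n\}$ is nonincreasing, $\varepsilon_n\to0$, $t_n=o(\varepsilon_n)$ and $\sum t_n=\infty$;*

(ii) *$\limsup\delta_n<1$, and either $N=I$ or $\liminf\delta_n>0$;*

(iii) *the condition of Theorem 3.1 for that class holds.*

*Then $x^n\to x^*$ in norm. For $R=0$, the limit is the minimum norm point of $\Gamma$.*

*Proof.* Choose the comparison points as in the preceding proof, and put $a^n=a_0(\varepsilon_n)$ and $T^n=T^{\varepsilon_n,t_n}$. Since $\{\varepsilon_n\}$ is monotone, $\sum\|a^{n+1}-a^n\|<\infty$. We consider only large $n$.

First, (3.3) and convexity give
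$$\|x^{n+1}-a^{n+1}\|\le\max\{\|x^n-a^n\|,M\}+\|a^{n+1}-a^n\|.$$
Hence $\{x^n\}$ is bounded.

Next, put $s_n=\|x^n-a^n\|^2$. Insert (3.2) into the identity
$$\|x^{n+1}-a^n\|^2=\delta_ns_n+(1-\delta_n)\|T^nx^n-a^n\|^2-\delta_n(1-\delta_n)\|x^n-T^nx^n\|^2 .$$
For some constant $M'$, we obtain
$$s_{n+1}\le(1-\gamma_n)s_n+\gamma_n\sigma_n+M'\|a^{n+1}-a^n\|,$$
where $\gamma_n=\theta(1-\delta_n)t_n$ and
$$\theta\sigma_n=2\langle Ra^n-a^n,v^n-a^n\rangle+\frac{K\varepsilon_nD(\varepsilon_n)}{t_n}-(1-t_n)\frac{\varepsilon_n}{t_n}\Delta_{\varepsilon_n}(x^n)-\frac{\delta_n}{t_n}\|x^n-T^nx^n\|^2 .$$

Suppose that $\sigma_n\ge c>0$ along a subsequence. The first term on the right is bounded and the second tends to zero. So, along this subsequence,
$$\Delta_{\varepsilon_n}(x^n)\to0,\qquad\delta_n\|x^n-T^nx^n\|^2\to0.$$
If $\liminf\delta_n>0$, it follows that $x^n-T^nx^n\to0$. If $N=I$, the same holds because $\|x^n-T^nx^n\|\le\|x^n-v^n\|\to0$. Now (3.4) contradicts $\sigma_n\ge c$.

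Thus $\limsup\sigma_n\le0$, and Lemma 2.3 gives $s_n\to0$. Since $a^n\to x^*$, the result follows. $\square$

For example, let $N=I$, $\delta_n=0$, $\varepsilon_n=(n+2)^{-a}$ and $t_n=(n+2)^{-b}$, with $0<a<b\le1$. Then (3.12) converges to $x^*$ on every closed convex set if $b\le2a$, on $\mathbb S^d_+$ if $b<7a/3$, and on polyhedra and balls if $b<3a$.

The exponents in Theorem 3.2 cannot be increased. To see this, take the counterexample for (a), (c), (d) or (e), with its exponent $\gamma\le3$. Put $\varepsilon_n=(n+2)^{-1/6}$ and $t_n=\varepsilon_n^\gamma$. The points $u^n=x^{\varepsilon_n,t_n}$ are bounded by (3.3) and do not tend to $x^*$. On bounded sets, $T^{\varepsilon,t}$ is Lipschitz in $(\varepsilon,t)$, so
$$\|u^{n+1}-u^n\|=O(n^{-7/6}/t_n)=o(t_n).$$
Moreover,
$$\|x^{n+1}-u^{n+1}\|\le\big(1-(1-\delta_n)t_n\big)\|x^n-u^n\|+\|u^{n+1}-u^n\|.$$
By Lemma 2.3, $x^n-u^n\to0$, so $x^n\not\to x^*$. Taking $\alpha$ small in (d) shows that the exponent $2$ in (b) cannot be increased either.

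The loss in class (a) can be avoided by relaxing $N$. Remove the outer $N$ and add the $\frac12$-inverse strongly monotone mapping $F_{m+1}=I-N$, whose step is $(1-\varepsilon)I+\varepsilon N$ for $\varepsilon\le1$. Every $p\in\Gamma$ solves the enlarged variational inequality. If $q$ is another solution, then $\sum_{i=1}^{m+1}\langle F_ip-F_iq,p-q\rangle\le0$. Hence $F_iq=F_ip$ for every $i$, and so $q\in\Gamma$. The sufficient conditions (b)–(e) therefore apply to this modified method for every $N$.

Finally, we describe what happens at and below the cubic threshold. The case $t=0$, which concerns the solutions of the system itself, is included. The proof uses selection by a rescaled variational limit, as in Attouch [3]. A preference for flat minima is known for stochastic gradient descent with label noise [6]. The first order correction for shuffled gradient descent found in [14] is proportional to $\sum\|\nabla\varphi_i\|^2$. That function is constant on $S$ in the present convex setting, and the selection occurs at the next order.

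**Theorem 3.3.** *Let $C=H=\mathbb R^d$, and let the $\zeta$-inverse strongly monotone mappings $F_i=\nabla\varphi_i$ be gradients of convex $C^2$ functions. Suppose that $S$ is nonempty and bounded. Let $V=\operatorname{span}(S-S)$, and suppose that $\sum_i\nabla^2\varphi_i(q)$ is positive definite on $V^\perp$ for every $q\in S$. Then each $F_i$ has a constant value $f_i$ on $S$. Put $b_i=-\sum_{j<i}f_j$ and*
$$\Phi(q)=\min_{c\in\mathbb R^d}\frac12\sum_{i=1}^m\langle\nabla^2\varphi_i(q)(c+b_i),c+b_i\rangle,\qquad q\in S.$$

(i) *$\Phi$ is convex and continuous, and $Fix(U_\varepsilon)\ne\emptyset$ for small $\varepsilon>0$.*

(ii) *Let $\varepsilon_k\to0^+$, $t_k\in[0,1)$, $t_k/\varepsilon_k^3\to\mu\in[0,\infty)$ and $x^k=(1-t_k)U_{\varepsilon_k}x^k$. Then $\{x^k\}$ is bounded, and every cluster point minimizes $\Phi+\frac\mu2\|\cdot\|^2$ over $S$. In particular, $\{x^k\}$ converges if $\mu>0$ or if $\Phi$ has a unique minimizer.*

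*Proof.* For $p,q\in S$, we have $\sum\langle F_ip-F_iq,p-q\rangle=0$, so $F_ip=F_iq$. It follows that $\nabla^2\varphi_i(q)$ vanishes on $V$. The minimum defining $\Phi$ may thus be taken over $V^\perp$. By positive definiteness, it is attained and depends continuously on $q$.

Fix $p\in S$ and put
$$g_i(x)=\varphi_i(x)-\varphi_i(p)-\langle f_i,x-p\rangle,\qquad E_\varepsilon(x)=\varepsilon^{-2}\sum_ig_i(x+\varepsilon b_i).$$
The $g_i$ are convex and nonnegative, and they vanish on $S$. Their gradients are $1/\zeta$-Lipschitz, so
$$\|\nabla g_i\|^2\le2g_i/\zeta,\qquad g_i(x)\le2g_i(x+\varepsilon b_i)+\varepsilon^2\|b_i\|^2/\zeta.\tag{3.13}$$
Since $\sum f_i=0$, the zero set of $\sum g_i$ is $S$. This set is bounded, so the convex function $\sum g_i$ has bounded sublevel sets.

First, we find the limit of $E_\varepsilon$. If $z\in S$ and $c_z$ attains $\Phi(z)$, Taylor's formula gives
$$E_\varepsilon(z+\varepsilon c_z)\to\Phi(z).\tag{3.14}$$
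We claim that, whenever $\varepsilon_k\to0^+$,
$$y^k\to q\in S\quad\Longrightarrow\quad\liminf_kE_{\varepsilon_k}(y^k)\ge\Phi(q).\tag{3.15}$$
We may pass to a subsequence realizing the lower limit and assume that it is finite.

Suppose that $q$ lies in the relative interior of $S$. The projection $q^k$ of $y^k$ onto the affine hull of $S$ then belongs to $S$ for large $k$. By (3.13), $\sum g_i(y^k)=O(\varepsilon_k^2)$. Taylor's formula at $q^k$ and positive definiteness on $V^\perp$ show that $y^k=q^k+\varepsilon_kc^k$ with $\{c^k\}$ bounded. Therefore
$$E_{\varepsilon_k}(y^k)=\frac12\sum_i\langle\nabla^2\varphi_i(q)(c^k+b_i),c^k+b_i\rangle+o(1)\ge\Phi(q)+o(1).$$

For general $q$, take $z$ in the relative interior of $S$ and $0<\beta<1$. Apply the case just proved to $(1-\beta)y^k+\beta(z+\varepsilon_kc_z)$. Convexity of $E_{\varepsilon_k}$ and (3.14) give
$$\Phi((1-\beta)q+\beta z)\le(1-\beta)\liminf_kE_{\varepsilon_k}(y^k)+\beta\Phi(z).$$
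Letting $\beta\to0$ proves (3.15). Convexity of $\Phi$ follows from (3.14), (3.15) and convexity of $E_\varepsilon$.

Next, let $x=(1-t)U_\varepsilon x$, with $\varepsilon\le\zeta/2$, and put
$$\tau=\frac t{(1-t)\varepsilon^3},\qquad h_i=\nabla g_i(x_{i-1}),\qquad W=\sum_ig_i(x_{i-1}).$$
By (2.4),
$$x_{i-1}=x+\varepsilon b_i-\varepsilon\sum_{j<i}h_j,\qquad\sum_ih_i=-\tau\varepsilon^2x .$$
For every $y\in\mathbb R^d$, convexity of the $g_i$ yields
$$\varepsilon^2E_\varepsilon(y)\ge W+\tau\varepsilon^2\langle x,x-y\rangle+\varepsilon\sum_{j<i}\langle h_i,h_j\rangle .$$
The last sum is at least $-\frac12\sum\|h_i\|^2\ge-W/\zeta$. Hence
$$\Big(1-\frac\varepsilon\zeta\Big)\frac W{\varepsilon^2}+\frac\tau2\|x\|^2\le E_\varepsilon(y)+\frac\tau2\|y\|^2.\tag{3.16}$$
Take $y=p$, and note that $E_\varepsilon(p)\le\sum\|b_i\|^2/(2\zeta)$. Uniformly for bounded $\tau$, we obtain $W=O(\varepsilon^2)$, then $h_i=O(\varepsilon)$, and then $x_{i-1}=x+\varepsilon b_i+O(\varepsilon^2)$. Together with (3.13), this gives
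$$E_\varepsilon(x)=W/\varepsilon^2+O(\varepsilon),\qquad\sum_ig_i(x)=O(\varepsilon^2).\tag{3.17}$$
In particular, these points $x$ lie in a bounded set. Fixing $\varepsilon$ and letting $t\to0^+$ produces a fixed point of $U_\varepsilon$, which completes (i).

For (ii), (3.17) shows that $\{x^k\}$ is bounded and that every cluster point $q$ belongs to $S$. Given $z\in S$, put $y=z+\varepsilon_kc_z$ in (3.16). By (3.14), (3.15) and (3.17),
$$\Phi(q)+\frac\mu2\|q\|^2\le\Phi(z)+\frac\mu2\|z\|^2 .\qquad\square$$

**Example 3.4.** Let $\omega$ be an even convex $C^2$ function with $\omega(r)=r$ for $r\ge\frac12$. Let $\vartheta\ge0$ be a convex $C^2$ function with bounded second derivative and zero set $[0,1]$. On $\mathbb R^2$, take
$$\varphi_{1,2}(s,h)=\pm h+\omega\big(\sqrt{(1+s)^2+h^2}\big)-s+\vartheta(s).$$
These functions are convex and $C^2$, with bounded Hessians. We have $S=[0,1]\times\{0\}$, and both Hessians equal $\operatorname{diag}(0,1/(1+s))$ on $S$. Thus Theorem 3.3 applies, with
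$$\Phi(s,0)=\frac1{4(1+s)} .$$
As $\eta=\xi\to0$, all solutions of (SVI) with $G=\nabla\varphi_1$ and $F=\nabla\varphi_2$, including those of minimum norm, converge to $(1,0)$. This is the point of largest norm in $VI(F+G,\mathbb R^2)$. By Theorem 3.1, the net (1.1) with $N=I$ and $R=0$ converges to the minimum norm solution $(0,0)$ whenever $\varepsilon^3=o(t)$ and $t=o(\varepsilon)$.
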